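# Measuring is as hard as learning: exact minimax rates for transport costs via the geometry of layered networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport costs are routinely estimated from samples in order to train and evaluate generative models. Many non-smooth functionals can be estimated faster than the underlying distribution, by a logarithmic factor, and the published lower bounds for transport costs leave room for such a gain. We rule it out in two settings. First, for $\beta$-Hölder densities on $[0,1]^d$ with $\beta\ge1$ and $d\ge3$, the minimax rate for estimating the $1$-Wasserstein distance is exactly $n^{-(\beta+1)/(2\beta+d)}$, even if one distribution is known to be uniform. Second, without smoothness, the rate for the squared $2$-Wasserstein distance is exactly $n^{-2/d}$ for $d\ge5$, and the analogous statement holds for all powers of the Euclidean distance. Both results come from a network flow problem whose value reveals a recursively shared secret, which we draw in $\mathbb R^d$ with only a constant loss in volume.

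## 1 Introduction

Optimal transport is a standard way to compare distributions in machine learning, with uses in generative modelling, domain adaptation and imaging [2, 17]. The distributions are seen only through samples, which gives rise to two statistical tasks. In *learning*, one seeks a distribution close to the unknown one. In *measuring*, one seeks a single number, the transport cost between two distributions.

Measuring is often strictly easier than learning. The $L^1$ norm of a smooth signal and the total variation distance on a large alphabet both admit estimators that beat the plug-in rule by a power of $\log n$ [7, 11, 19]. For transport costs, the upper bounds come from plug-in rules, while the lower bounds are smaller by a logarithmic factor [12, 14, 16]. This leaves open whether a similar improvement exists. We show that it does not, either for smooth densities or for the quadratic cost.

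### 1.1 Contributions

Our statistical contribution is a pair of lower bounds that match the plug-in rates up to constants. Our geometric contribution is a method for realizing a directed flow problem as a Euclidean transport problem, with either smooth densities or atoms.

### 1.2 Main results

**Informal theorem** (Theorems 3.1 and 3.2). *Given $n$ samples from each of two distributions on $[0,1]^d$, the optimal worst-case error has the following order.*

| Quantity | Assumptions | Earlier lower bound | Exact order |
|---|---|---|---|
| $W_1$ | $\beta$-Hölder densities, $\beta\ge1$, $d\ge3$ | $\frac{\log\log n}{\log n}\,n^{-\frac{\beta+1}{2\beta+d}}$ [12] | $n^{-\frac{\beta+1}{2\beta+d}}$ |
| $W_2^2$ | $d\ge5$ | $(n\log n)^{-2/d}$ [14] | $n^{-2/d}$ |

**Network tools for minimax lower bounds.** We divide the cube into cells, each carrying a label about which the sample gives a small constant amount of information. The labels encode one bit by recursive secret sharing, so the sample reveals almost nothing about that bit. We then build a flow problem whose optimal cost depends on the bit by a constant amount *per cell*. Finally, we turn the vertices of the network into wires, along which mass can be rerouted almost for free.

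### 1.3 Related works and frameworks

**Estimating transport costs.** Liang [12] showed that, for smooth densities, measuring $W_1$ and learning in $W_1$ have the same rate up to a factor $\log\log n/\log n$. Without smoothness, Niles-Weed and Rigollet [16] proved the lower bound $(n\log n)^{-1/d}$ for $W_p$. Manole and Niles-Weed [14] extended it to smooth costs, again with a logarithmic gap. Kato and Wang [8] recently treated pairs at a prescribed distance from each other, up to logarithmic factors.

**Non-smooth functionals.** Like [3, 11], we test between two mixtures. Those works use product priors with matching moments, which costs a logarithmic factor. Our priors are strongly dependent and are built from a variant of Shamir's scheme [18].

**Tools from metric embedding theory.** Drawing networks in space with separated wires goes back to Kolmogorov and Barzdin [10]. Andoni, Naor and Neiman [1] used discretized curves as cheap conduits to embed snowflaked metrics into Wasserstein spaces over $\mathbb R^3$. Here the wires must also have small total mass, or be smooth. Our use of lattice translates and linear potentials is related to the graphs of Fischer et al. [5].

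### 1.4 Organization

Section 2 fixes notation, and Section 3 states the results. Section 4 presents the two technical tools. Sections 5 and 6 prove the theorems. Appendix A treats powers above two, and Appendix B proves the tools.

## 2 Preliminaries

Throughout, $d\ge3$. The constants $c,C>0$ may change from line to line and depend only on $d,p,\beta,\mathtt L$. The symbol $e^{o(j)}$ denotes a positive sequence, depending only on these parameters, whose logarithm is $o(j)$.

**Transport costs.** For measures of equal mass and $p>0$, let
$$\mathcal T_p(P,Q)=\min_\pi\int|x-y|^p\,d\pi(x,y),$$
where $\pi$ ranges over couplings. For $p\ge1$, put $W_p=\mathcal T_p^{1/p}$. For a function $\vartheta$ of integral zero, let $\|\vartheta\|_{\rm KR}=\sup\int f\vartheta$, the supremum being over $1$-Lipschitz $f$. The $W_1$ distance between two densities is this norm of their difference.

**Smooth densities.** The $C^\beta$ norm controls the derivatives up to order $l=\lceil\beta\rceil-1$ and the $(\beta-l)$-Hölder constant of those of order $l$. We write $\mathcal H^\beta(\mathtt L)$ for the distributions on $[0,1]^d$ whose density is within $\mathtt L$ of the constant $1$ in this norm.

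**Networks.** A network is a finite directed graph with arc lengths $w_e\ge0$. A *charge* is a function $\chi$ on the vertices with sum zero. A *flow for $\chi$* is a function $J\ge0$ on the arcs with net outflow $\chi(v)$ at each vertex $v$. Its cost is $\sum_e w_eJ_e$. A potential $u$ is *feasible* if $u(v)-u(v')\le w_e$ for every arc $e$ from $v$ (the tail) to $v'$ (the head). By linear programming duality, the least cost equals the supremum of $\langle\chi,u\rangle$ over feasible $u$.

## 3 Setup and main results

### 3.1 Estimation setup

For a functional $\Psi$ and a class $\mathcal C$ of pairs of distributions, let
$$\mathcal R_n(\Psi,\mathcal C)=\inf_{\widehat\Psi}\ \sup_{(P,Q)\in\mathcal C}\mathbb E\,|\widehat\Psi-\Psi(P,Q)|,$$
where $\widehat\Psi$ sees $n$ independent samples from each of $P$ and $Q$. Let $\mathcal P$ be the set of all distributions on $[0,1]^d$. We use two published upper bounds.

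- **(U1)** Some estimator $\widehat P$ satisfies $\mathbb EW_1(\widehat P,P)\le Cn^{-(\beta+1)/(2\beta+d)}$ for all $P\in\mathcal H^\beta(\mathtt L)$ [13, 15].
- **(U2)** If $\alpha=\min\{p,2\}$ and $d>2\alpha$, the empirical measures satisfy $\mathbb E|\mathcal T_p(P_n,Q_n)-\mathcal T_p(P,Q)|\le Cn^{-\alpha/d}$ for all $P,Q\in\mathcal P$. See [9] for $p\le1$ and [4, 6, 14] for $p>1$.

### 3.2 A minimax result for smooth densities

**Theorem 3.1.** *Let $d\ge3$, $\beta\ge1$ and $\mathtt L>0$. For all large $n$,*
$$c\,n^{-\frac{\beta+1}{2\beta+d}}\le\mathcal R_n\big(W_1,\mathcal H^\beta(\mathtt L)^2\big)\le C\,n^{-\frac{\beta+1}{2\beta+d}}.$$
*The lower bound holds even when $Q$ is known to be uniform.*

*Proof.* See Section 5.

### 3.3 A minimax result for powers of the distance

**Theorem 3.2.** *Let $p>0$ and $\alpha=\min\{p,2\}$. Suppose $d\ge3$ and $d>2\alpha$. For all large $n$,*
$$c\,n^{-\alpha/d}\le\mathcal R_n(\mathcal T_p,\mathcal P^2)\le C\,n^{-\alpha/d}.$$
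*The lower bound holds for a known $Q$, which depends on $n$.*

*Proof.* See Section 6 for $p\le2$ and Appendix A for $p>2$.

**Application: well-separated distributions.** A misspecified model stays at a positive distance from the data. The next result gives the exact rate for measuring that distance.

**Corollary 3.1.** *Let $p\ge2$ and $d\ge5$. Over pairs in $\mathcal P^2$ with $W_p(P,Q)\ge1/4$, the minimax risk of estimating $W_p$ has order $n^{-2/d}$.*

*Proof.* See Appendix A.

**Remark 3.1.** We do not settle the cases $\beta<1$, $d\le2$ or $d=2\alpha$, nor the estimation of $W_p$ itself near zero when $p>1$. The constants in our lower bounds are very small.

## 4 Main technical tools

### 4.1 A network that hides its optimal cost

**Definition 4.1.** A *layered network* is a sequence of networks called *blocks*. A block of level $0$, or *cell*, is a finite set of vertices without arcs. A block of level $j\ge1$ consists of:

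- $b_j^d$ disjoint copies of the block of level $j-1$, called its children, where $b_j\ge2$;
- new vertices, said to have level $j$;
- new arcs, each joining a new vertex to another new vertex or to a vertex of level $j-1$.

Each vertex of level $j-1$ must meet at most two new arcs. The number $b_j$ and the numbers of new vertices and arcs must be at most $\exp(Cj^{5/6})$.

Put $\sigma_j=b_1\cdots b_j$, so that a block of level $j$ has $V_j=\sigma_j^d$ cells. Given $n$, set
$$\ell=\lceil\log_2\log n\rceil+1,\qquad T=\ell^5.$$
Then $V_T=n^{o(1)}$. We work with $G^d$ disjoint blocks of level $T$, which have $V=G^dV_T$ cells in total. For any target $V^*\ge V_T$, we can choose $G$ so that $V^*\le V\le2^dV^*$.

Let $k(v,v')$ be the level of the smallest block containing $v$ and $v'$, or $T$ if there is none. The level of an arc is this number for its endpoints.

**Proposition 4.1.** *There are a constant $\kappa>0$, a layered network whose cells have distinguished vertices $o$ and $(v_a)_{a\in\mathcal A_0}$, and an increasing sequence $\Theta_j\ge1$ with $\log\Theta_j=o(\log\sigma_j)$, such that the following holds for large $n$ and $V\le n^{3/2}$.*

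*There are a charge $\tau$ on the vertices of level $T$ and two distributions $\Pi_0,\Pi_1$ of labellings $\omega:\{\text{cells}\}\to\mathcal A_0$. With*
$$\chi^\omega=\sum_{\text{cells}}\big(\delta_{v_{\omega(\text{cell})}}-\delta_o\big)-\tau,\qquad\Phi_j=12\cdot2^{-j}V_j,$$
*every vertex of level $j$ has $|\chi^\omega(v)|\le\Phi_j$, and:*

*(i) For $\omega\in\operatorname{supp}\Pi_0$, there is a flow for $\chi^\omega$ of cost at most $V/10$ such that $|\chi^\omega(v)|+\sum_{e\ni v}J_e\le\Phi_j$ at every vertex of level $j$.*

*(ii) For $\omega\in\operatorname{supp}\Pi_1$, there is a feasible $u$ with $\langle\chi^\omega,u\rangle=V$ and $|u(v)-u(v')|\le\Theta_{k(v,v')}$ for all $v,v'$. Moreover, arcs of level $k$ have length at most $\Theta_k$.*

*(iii) Let $P^\omega$ be probability measures, and assign disjoint measurable sets $E$ to the cells. Suppose that $P^\omega$ on each $E$ depends only on the label of that cell, that $P^\omega$ does not depend on $\omega$ elsewhere, and that*
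$$n\int_E\big(\sqrt{dP^\omega}-\sqrt{dP^{\omega'}}\big)^2\le\kappa\quad\text{for all }E,\omega,\omega'.\tag{4.1}$$
*If $\Psi(P^{\omega_1})-\Psi(P^{\omega_0})\ge\Delta$ whenever $\omega_i\in\operatorname{supp}\Pi_i$, then every estimator of $\Psi$ from $n$ samples has worst-case expected error at least $\Delta/8$.*

*Proof.* See Appendix B.1.

### 4.2 Drawing a layered network

**Proposition 4.2.** *For every layered network, there is a nondecreasing sequence $\eta_j=\sigma_je^{o(j)}$ with the following property. For all $T$ and $G$, there are a number $S$ with $V^{1/d}\le S\le CV^{1/d}$ and sets $\Gamma_v\subset[\eta_T,S-\eta_T]^d$, called wires, such that:*

*(a) If $v$ has level $j$, then $\Gamma_v$ is a connected union of at most $e^{o(j)}$ edges of the lattice $\eta_j\mathbb Z^d$.*

*(b) Each arc $e=(v,v')$ of level $k$ has its own contact point $z_e\in\eta_k\mathbb Z^d$. The open ball $B(z_e,\eta_k)$ meets $\Gamma_v$ and $\Gamma_{v'}$ in the two halves of an axis-parallel diameter, and meets no other wire.*

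*(c) If $v\ne v'$, $x\in\Gamma_v$, $y\in\Gamma_{v'}$ and $|x-y|<\eta_{k(v,v')}$, then $x$ and $y$ lie on such a diameter, for an arc joining $v$ and $v'$.*

*The numbers $\eta_j$ are powers of two.*

*Proof.* See Appendix B.2.

We put $\eta_{-1}=\eta_0$ and $h_j=\eta_{j-1}/100$. Since $h_j=\sigma_je^{o(j)}$ and $\sigma_j\ge2^j$,
$$\sup_j\,\Theta_j/h_j^{p}<\infty\quad\text{for every }p>0.\tag{4.2}$$

## 5 Proof of Theorem 3.1

The upper bound follows from (U1) and the triangle inequality. For the lower bound, we surround each wire by a tube and define on it a function $\varphi_v$ with unit gradient. A fixed smooth charge then forces every nearly optimal Lipschitz function to be close to $\varphi_v$ plus a constant. These constants act as a potential on the network.

**Step 1: functions with unit gradient.** Choose a smooth $\zeta:\mathbb R\to\mathbb R$ with $\zeta(t)=t/\sqrt d$ on $[-2,2]$, $\zeta=0$ outside $[-7,7]$, and $|\zeta'|\le1/\sqrt d$. Let $\mathbf n=(\zeta',\sqrt{1-\zeta'^2})$. The map $(t,\xi)\mapsto(t,0)+\xi\mathbf n(t)$ is a diffeomorphism on a thin strip around $\xi=0$. Hence
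$$H\big((t,0)+\xi\mathbf n(t)\big)=\zeta(t)+\xi$$
defines a smooth function $H(t,s)$ for $|s|\le\varepsilon_0$, with some $\varepsilon_0\le1/4$. Differentiating gives $\nabla H=\mathbf n$, so $|\nabla H|=1$. Moreover,
$$H(t,s)=\frac{t+s\sqrt{d-1}}{\sqrt d}\quad(|t|\le1),\qquad H(t,s)=s\quad(|t|\ge8).$$

Let $v$ have level $j$. Take an edge of $\Gamma_v$ in direction $i$ with endpoint $z$, and put $s=(d-1)^{-1/2}\sum_{l\ne i}(x_l-z_l)$. Near the half of the edge adjacent to $z$, define $\varphi_v=hH(t/h,s/h)$, with $h$ and $t$ as follows.

- If $z$ is not a contact point, take $h=h_j$ and $t=x_i-z_i$.
- If $z=z_e$ for an arc of level $k$, take $h=h_k$. Let $t=\pm(x_i-z_i)$, with the sign that is positive on the tail's side. If $v$ is the head, add $\sqrt d\,\gamma w_e$ to $t$.

To specify $\gamma$, put $\varrho_j=\varepsilon_0h_j/100$ and $r_j=\varrho_j/(5\sqrt d)$. By (4.2), we can fix a constant $\gamma>0$ with $\gamma\Theta_j\le r_j$ for all $j$.

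These definitions are consistent. In the middle of an edge they all equal $s$, because $h\le\eta_j/100$. Near a lattice point that is not a contact point, they all equal $d^{-1/2}\sum_l(x_l-z_l)$. Thus $\varphi_v$ is smooth with unit gradient within $100\varrho_j$ of $\Gamma_v$, and on $B(z_e,100\varrho_k)$ for each incident arc of level $k$. On that ball, for $e=(v,v')$,
$$\varphi_v(x)=\nu_e\cdot(x-z_e),\qquad\varphi_{v'}(x)=\nu_e\cdot(x-z_e)+\gamma w_e.\tag{5.1}$$
Here $\nu_e$ is a unit vector with component $1/\sqrt d$ along the tail's half of the diameter.

On $\Gamma_v$, the function $\varphi_v$ is bounded by $\eta_j/20$ and is $d^{-1/2}$-Lipschitz in arc length. For points on edges that meet, arc length is at most $\sqrt2$ times Euclidean distance. Disjoint edges are at least $\eta_j$ apart. Hence $\varphi_v$ is $5/6$-Lipschitz on $\Gamma_v$.

**Step 2: tubes.** At each contact point $z_e$ of level $k$, delete the part of the diameter where $|\nu_e\cdot(x-z_e)|<3r_k$. Join the tail's new end to $z_e^+=z_e+3r_k\nu_e$ by a segment, and the head's new end to $z_e^-=z_e-3r_k\nu_e$. Call the modified wires $\Gamma_v'$. For $v$ of level $j$, let $\Omega_v$ be the open $2r_j$-neighbourhood of $\Gamma'_v$.

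**Lemma 5.1.** *The tubes $\Omega_v$ are disjoint. If $u$ is as in Proposition 4.1(ii), the function equal to $\varphi_v+\gamma u(v)$ on each $\Omega_v$ is $1$-Lipschitz on their union.*

*Proof.* Each $x\in\Omega_v$ has a foot $\bar x\in\Gamma_v$ and a radius $\varrho$ such that $|x-\bar x|\le\varrho$ and $\varphi_v$ is defined on $B(\bar x,100\varrho)$. Near an added segment, take $\bar x=z_e$ and $\varrho=\varrho_k$. Elsewhere, take $\varrho=\varrho_j$.

Let $x,y\in\Omega_v$, and let $\varrho$ be the larger of their radii. If $|x-y|\le50\varrho$, both lie in a ball on which $|\nabla\varphi_v|=1$. Otherwise,
$$|\varphi_v(x)-\varphi_v(y)|\le\tfrac56|x-y|+4\varrho\le|x-y|.$$

Now let $x\in\Omega_v$ and $y\in\Omega_{v'}$ with $v\ne v'$. Put $k=k(v,v')$ and
$$D=\varphi_v(x)+\gamma u(v)-\varphi_{v'}(y)-\gamma u(v').$$
If $|\bar x-\bar y|\ge\eta_k$, then $|D|\le\eta_k/2\le|x-y|$. Otherwise, by (c), the feet lie on the diameter of an arc, say $e=(v,v')$, and both radii are at most $\varrho_k$. If $|x-y|\ge50\varrho_k$, then
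$$|D|\le\tfrac56|x-y|+4\varrho_k+2r_k\le|x-y|.$$
In the remaining case (5.1) applies, so
$$D=\nu_e\cdot(x-y)+\gamma\big(u(v)-u(v')-w_e\big).$$
The first term exceeds $2r_k$ by the construction of the tubes. The second lies in $[-2r_k,0]$, by feasibility and the choice of $\gamma$. Hence $0\le D\le|x-y|$. In each case $x\ne y$, which proves disjointness. ∎

**Step 3: the charges.** Choose a smooth $B_v\ge0$, compactly supported in $\Omega_v$, that equals $r_j^{1+\beta}$ within $r_j$ of $\Gamma_v'$ and satisfies $|\nabla^lB_v|\le C_lr_j^{1+\beta-l}$. A multiple of a mollified indicator has these properties.

Let $\psi_v$ be a fixed smooth radial probability density, scaled to radius $r_j$ and centred at the midpoint of an edge of $\Gamma_v$. There $\varphi_v=s$, so $\int\psi_v\varphi_v=0$. For a constant $\lambda\in(0,1]$ chosen below, set
$$\vartheta^\omega=\sum_v\Big(-\operatorname{div}(B_v\nabla\varphi_v)+\lambda\chi^\omega(v)\psi_v\Big),\qquad\mathcal E=\sum_v\int B_v.$$
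Then $\int\vartheta^\omega=0$. Since $\Phi_j\le Cr_j^{d+\beta}$, a summand of level $j$ has derivatives of order $l$ bounded by $C_lr_j^{\beta-l}$.

For $\omega\in\operatorname{supp}\Pi_1$, extend the function of Lemma 5.1 to a $1$-Lipschitz function on $\mathbb R^d$. Integrating by parts gives
$$\|\vartheta^\omega\|_{\rm KR}\ge\mathcal E+\lambda\gamma V.\tag{5.2}$$

**Step 4: the norm under $\Pi_0$.** Let $f$ be $1$-Lipschitz. Put
$$g_v=f-\varphi_v,\qquad D_v^2=\int B_v|\nabla g_v|^2,\qquad m_v=\int\psi_vf=\int\psi_vg_v.$$
Since $\nabla\varphi_v\cdot\nabla f\le1-\frac12|\nabla g_v|^2$ almost everywhere,
$$\int f\vartheta^\omega\le\mathcal E-\frac12\sum_vD_v^2+\lambda\sum_v\chi^\omega(v)m_v.\tag{5.3}$$

For an arc $e=(v,v')$ of level $k$, let $O_e^\pm=B(z_e^\pm,r_{k-1})$. The averages of $f$ over these two balls differ by at most $6r_k$. By (5.1),
$$\operatorname{avg}_{O_e^+}g_v-\operatorname{avg}_{O_e^-}g_{v'}\le\gamma w_e.\tag{5.4}$$

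Let $O$ be one of these balls, centred on a wire $\Gamma'_v$ of level $j$. Join its centre to the centre of $\psi_v$ by a chain of at most $e^{o(j)}$ balls of radius $r_j$, centred on $\Gamma_v'$, with consecutive centres at most $r_j$ apart. On these balls $B_v=r_j^{1+\beta}$. By the Poincaré inequality on a ball, consecutive averages of $g_v$ differ by at most $Cr_j^{(1-d-\beta)/2}D_v$. The same bound compares the last average with $m_v$. It also compares the first average with the average over $O$, up to a factor $e^{o(j)}$ for the ratio of the radii. Therefore
$$|\operatorname{avg}_Og_v-m_v|\le A_jD_v,\qquad A_j^2=e^{o(j)}\sigma_j^{1-d-\beta}.\tag{5.5}$$

For $\omega\in\operatorname{supp}\Pi_0$, take the flow $J$ of Proposition 4.1(i), and write $j(v)$ for the level of $v$. By (5.4) and (5.5),
$$\sum_v\chi^\omega(v)m_v=\sum_{e=(v,v')}J_e(m_v-m_{v'})\le\frac{\gamma V}{10}+\sum_v\Phi_{j(v)}A_{j(v)}D_v.$$
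Insert this into (5.3) and maximize over each $D_v$. This gives
$$\|\vartheta^\omega\|_{\rm KR}\le\mathcal E+\frac{\lambda\gamma V}{10}+\frac{\lambda^2}2\sum_v\Phi_{j(v)}^2A_{j(v)}^2.$$
There are at most $e^{o(j)}V/V_j$ vertices of level $j$. The last sum is thus at most
$$V\sum_j4^{-j}e^{o(j)}\sigma_j^{1-\beta}\le CV,$$
where we used $\beta\ge1$. For a sufficiently small constant $\lambda$, we obtain
$$\|\vartheta^\omega\|_{\rm KR}\le\mathcal E+\lambda\gamma V/2.\tag{5.6}$$

**Step 5: rescaling.** Let $Q$ be uniform, and let $P^\omega$ have density $1+c_0S^{-\beta}\vartheta^\omega(Sx)$ on $[0,1]^d$. By the derivative bounds in Step 3, each rescaled summand has $C^\beta$ norm at most $Cc_0$. The summands are smooth and have disjoint supports, so their sum also has norm at most $Cc_0$. Choose $c_0$ so that $P^\omega\in\mathcal H^\beta(\mathtt L)$ and its density is at least $1/2$.

We have $W_1(P^\omega,Q)=c_0S^{-\beta-d-1}\|\vartheta^\omega\|_{\rm KR}$. By (5.2) and (5.6), its values under the two priors are separated by at least $cS^{-\beta-1}$.

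Changing one label changes the density by at most $CS^{-\beta}$ on a set of volume at most $CS^{-d}$. The left side of (4.1) is therefore at most $CnS^{-2\beta-d}$. Taking $V^*=C_1n^{d/(2\beta+d)}$ with $C_1$ large makes this at most $\kappa$. Proposition 4.1(iii) completes the proof. ∎

## 6 Proof of Theorem 3.2

The upper bound is (U2). We prove the lower bound $cn^{-p/d}$, which gives the theorem for $p\le2$. Atoms of the first measure are called *sources*, and atoms of the second are called *sinks*. By (4.2), fix $\gamma>0$ with
$$\gamma\Theta_k\le\min\{1,2^p-1\}\,h_k^p\quad\text{for all }k.$$

**Step 1: the measures.** At each contact point of level $k$, remove the open ball of radius $h_k$ from the wires. The shortened wires $\widetilde\Gamma_v$ are connected. By (c), those of distinct vertices $v,v'$ are at least $2h_{k(v,v')}$ apart.

For $v$ of level $j$, choose a set $Y_v\subset\widetilde\Gamma_v$ of at most $e^{o(j)}$ points that contains the new endpoints and is within $h_j$ of every point of $\widetilde\Gamma_v$. We place three kinds of atoms, each *attached* to a vertex.

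1. *Connectors.* The closed Voronoi cells of $Y_v$ cover the connected set $\widetilde\Gamma_v$, so their traces on it have a connected intersection graph. Fix a spanning tree. For each tree edge $\{y,y'\}$, choose a point of $\widetilde\Gamma_v$ for which both $y$ and $y'$ are nearest points of $Y_v$. Put a source of mass $2\Phi_j$ there, and sinks of mass $\Phi_j$ at $y$ and $y'$. Attach them to $v$.

2. *Arcs.* For $e=(v,v')$ of level $k$, let $y\in Y_v$ and $y'\in Y_{v'}$ be the two ends of its gap. Choose $x_e$ between them with $|x_e-y'|^p-|x_e-y|^p=\gamma w_e$, so that $|x_e-y|\le h_k$. Put a source at $x_e$ and a sink at $y$, both of mass $\Phi_k$. Attach them to $v$.

3. *Charges.* At a fixed point of $Y_v$, put a source of mass $\chi^\omega(v)_+$ and a sink of mass $\chi^\omega(v)_-$. Attach them to $v$.

Call the resulting measures $\mathsf P^\omega$ and $\mathsf Q$. The second does not depend on $\omega$. Their common mass $\Lambda$ satisfies
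$$V\le\Lambda\le\sum_j\frac V{V_j}\,e^{o(j)}\Phi_j\le CV.$$
For a source $x$ attached to $v$, let $c_*(x)=\operatorname{dist}(x,Y_v)^p$. Since $c_*$ vanishes at the charges, $\mathcal E=\int c_*\,d\mathsf P^\omega$ does not depend on $\omega$.

**Step 2: the cost under $\Pi_0$.** Take the flow $J$ of Proposition 4.1(i). Send mass $J_e$ from $x_e$ to $y'$, and the rest to $y$. Leave the charge sources in place, and split each connector equally between its two sinks.

The resulting imbalances on $Y_v$ sum to zero, by flow conservation. Their absolute values sum to at most $\Phi_j$. We can therefore remove them along the spanning tree by changing how the connectors split their mass. This costs nothing, because each connector is equidistant from its two sinks. Hence
$$\mathcal T_p(\mathsf P^\omega,\mathsf Q)\le\mathcal E+\gamma V/10.\tag{6.1}$$

**Step 3: the cost under $\Pi_1$.** Take $u$ from Proposition 4.1(ii). We claim that, for every source $x$ attached to $v$ and every $y\in Y_{v''}$,
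$$|x-y|^p\ge c_*(x)+\gamma\big(u(v)-u(v'')\big).\tag{6.2}$$

This is clear if $v''=v$. If $x=x_e$ and $v''$ is the head of $e$, then by (b) the nearest points of $Y_v$ and $Y_{v''}$ are the ends of the gap. In this case (6.2) follows from feasibility.

In every other case, there is $k\ge k(v,v'')$ with $c_*(x)\le h_k^p$ and $|x-y|\ge2h_k$. For connectors and charges, take $k=k(v,v'')$. For $x_e$, take the larger of this number and the level of $e$; then (b) and (c) give $|z_e-y|\ge\eta_k$. The choice of $\gamma$ now yields (6.2).

Integrate (6.2) against any coupling. The sources attached to $v$ exceed its sinks by exactly $\chi^\omega(v)$, so
$$\mathcal T_p(\mathsf P^\omega,\mathsf Q)\ge\mathcal E+\gamma V.\tag{6.3}$$

**Step 4: rescaling.** Divide lengths by $S$ and masses by $\Lambda$ to obtain $P^\omega,Q\in\mathcal P$. By (6.1) and (6.3), the costs under the two priors are separated by at least $cV^{-p/d}$. A label determines only the position of one atom of mass $1/\Lambda$. The left side of (4.1) is thus at most $2n/V$. Take $V^*=2n/\kappa$ and apply Proposition 4.1(iii). ∎

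# Appendix

## A Proofs of secondary results

We prove Theorem 3.2 for $p>2$ together with Corollary 3.1. Let $p\ge2$ and $d\ge5$. Put $z_0=e_1/2$ and
$$D(z)=|z_0+z|^p-|z_0|^p-p|z_0|^{p-2}z_0\cdot z.$$
The function $D$ is convex, attains its minimum at $0$, and has a positive definite Hessian there. Choose an invertible matrix $A$ with $\|A\|\le1/(4\sqrt d)$ and $D(Az)=c_1|z|^2+O(|z|^3)$, where $c_1>0$.

Take the measures $P^\omega,Q$ of Section 6 for the quadratic cost. With $x_0=(1/4,\dots,1/4)$, push them forward by $x\mapsto x_0+Ax$ and $y\mapsto x_0+z_0+Ay$, respectively. The images lie in $\mathcal P$. Their means are at least $1/4$ apart, so their $W_p$ distance is at least $1/4$. Their $\mathcal T_p$ cost is a known affine function of the mean of $P^\omega$, plus
$$\Psi(P^\omega)=\min_\pi\int D\big(A(y-x)\big)\,d\pi,$$
where $\pi$ ranges over couplings of $P^\omega$ and $Q$.

Let $\rho=2h_T/S=n^{-1/d+o(1)}$. After rescaling, the coupling behind (6.1) moves no mass farther than $\rho$. The right side of (6.2) is at most $\rho^2$, so (6.3) also holds for the cost $\min\{|x-y|^2,\rho^2\}$. Since $D$ is nondecreasing along rays from the origin,
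$$D(Az)\ge c_1\min\{|z|^2,\rho^2\}-C\rho^3\quad\text{for all }z.$$
Also $D(Az)\le c_1|z|^2+C\rho^3$ for $|z|\le\rho$. As $\rho^3=o(n^{-2/d})$, the values of $\Psi$ under the two priors are separated by $cn^{-2/d}$.

By Proposition 4.1(iii), estimating $\Psi$ has risk at least $cn^{-2/d}$. The mean of $P^\omega$ can be estimated with error $O(n^{-1/2})=o(n^{-2/d})$, so the same bound holds for $\mathcal T_p$. It passes to $W_p$ because $t\mapsto t^p$ is Lipschitz on $[0,\sqrt d]$. The upper bound in the corollary follows from (U2) and the inequality $|s-t|\le|s^p-t^p|/t^{p-1}$. ∎

## B Proofs of main technical tools

### B.1 Proof of Proposition 4.1

**Codes.** Let $\mathfrak p_l$ be the least prime that is at least $100l^2$. Then $\mathfrak p_l\le200l^2$ and $\mathfrak p_{l+1}\le\mathfrak p_l^2$. For $(l-1)^5\le j<l^5$, let the alphabet $\mathcal A_j$ be the field with $q_j=\mathfrak p_l$ elements.

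Each level $j\ge1$ has a set of *words* $\mathbf a=(a;a_1,\dots,a_m)\in\mathcal A_j\times\mathcal A_{j-1}^m$.

- If $j$ is not a fifth power, then $m=1$ and the words are $(a;a)$. Put $\theta_j=0$.
- If $j=l^5$, then $m=\mathfrak p_l$. Assign to the symbols $a\in\mathcal A_j$ distinct polynomials $\pi_a$ over $\mathcal A_{j-1}$, of degree at most two and with no constant term. The words are given by $a_i=\xi+\pi_a(i)$, with $\xi\in\mathcal A_{j-1}$. Put $\theta_j=2/m$.

Two words with different first symbols agree in at most $\theta_jm$ of their other positions.

**The network.** Put $R_0=U_0=1$. For $j\ge1$, put $R_j=100j^2q_j$ and $U_j=R_j^3U_{j-1}$. A block of level $j$ has *terminals* indexed by $z\in\{0,\dots,R_j\}^{\mathcal A_j}$. A cell consists of its terminals, with $o=0$ and $v_a=e_a$.

Fix $j\ge1$, and write $R=R_j$, $q=q_j$ and $I=\{1,\dots,m\}\times\mathcal A_{j-1}$. The new vertices are the points
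$$(x,y)\in\{0,\dots,2R^2\}^I\times\{0,\dots,R^4\}^{\mathcal A_j},$$
and terminal $z$ is the vertex $(0,R^3z)$. Define
$$g_{\mathbf a}(x,y)=\sum_{i=1}^mx_{i,a_i}+y_a,\qquad[w]=\max_{\mathbf a}\,g_{\mathbf a}(w)_+.$$
The function $[\,\cdot\,]$ is subadditive and is bounded by the $\ell^1$ norm. For every ordered pair of distinct new vertices, add an arc from $v$ to $v'$ of length $U_{j-1}[v-v']$.

Let
$$\mathcal B=\{0,\dots,R^2-1\}^I\times\{0,\dots,R^4-1\}^{\mathcal A_j},\qquad b_j=m|\mathcal B|.$$
Distribute the $b_j^d$ children equally among the addresses $(i,t)\in\{1,\dots,m\}\times\mathcal B$. Let $\iota_i z$ denote the vector that has $z$ in the coordinates $\{i\}\times\mathcal A_{j-1}$ and zeros elsewhere. Join terminal $z$ of a child with address $(i,t)$ to the vertex $t+\iota_iz$, by arcs of length zero in both directions.

Since $q_j$ has order $j^{2/5}$, the number $b_j$ and the numbers of new vertices and arcs have logarithms $O(j^{4/5}\log(j+1))$. So Definition 4.1 is satisfied. Also $b_j\ge2^{q_j}$, which gives $\log\sigma_j\ge cj^{7/5}$.

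For $a\in\mathcal A_j$, let $Z$ be uniform on the points of $\{0,\dots,R_j-1\}^{\mathcal A_j}$ with $Z_a=0$. Define a charge on the terminals by
$$\tau_j^a=\frac{V_j}{U_jR_j}\,\mathbb E\big[\delta_{Z+R_je_a}-\delta_Z\big].$$
In particular, $\tau_0^a=\delta_{v_a}-\delta_o$. Let $\tau$ equal $\tau_T^0$ on each top block.

**The priors.** Under $\Pi_0$ every top block receives the symbol $0$, and under $\Pi_1$ it receives the symbol $1$. Recursively, a block with symbol $a$ independently draws a uniform word starting with $a$. It gives the symbol $a_i$ to its children with addresses $(i,\cdot)$. The symbols of the cells form $\omega$.

**Proof of (i).** Consider a block of level $j\ge1$ with word $\mathbf a$. Move the charge $\tau_{j-1}^{a_i}$ of each child to the new vertices along the arcs of length zero, and call the total $\mu$. We show that $\mu-\tau_j^a$ has a flow on the new vertices of cost at most
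$$(\theta_j+3q/R)\,V_j.\tag{B.1}$$

Let $u$ be feasible on the new vertices, and put $f=u/U_{j-1}$. Extend $f$ to the whole integer lattice by $f(w)=\min_v(f(v)+[w-v])$, so that $f(w)-f(w')\le[w-w']$ everywhere. For $t$ uniform on $\mathcal B$, put
$$F(w)=\mathbb E\big[f(t+w)-f(t)\big].$$
Then $F(w)-F(w')\le[w-w']$. The laws of $t$ and $t+w$ have total variation distance at most $|w|_1/R^2$, so
$$|F(w+w')-F(w)-F(w')|\le2|w|_1|w'|_1/R^2.\tag{B.2}$$

With $Z$ as in the definition of $\tau_{j-1}^{a_i}$, we have
$$\frac{\langle\mu,u\rangle}{V_j}=\frac1m\sum_i\frac{\mathbb E\big[F(\iota_iZ+R_{j-1}e_{i,a_i})-F(\iota_iZ)\big]}{R_{j-1}}\le\frac1m\sum_iF(e_{i,a_i})+\frac{2q}R.$$
The inequality applies (B.2) to each of the $R_{j-1}$ unit steps, whose starting points have $\ell^1$ norm at most $qR$.

The agreement bound for words gives $[\sum_ie_{i,a_i}-me_a]\le\theta_jm$. Expanding both $F(\sum_ie_{i,a_i})$ and $F(me_a)$ by (B.2), we get
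$$\frac1m\sum_iF(e_{i,a_i})\le F(e_a)+\theta_j+\frac{2m}{R^2}.$$

By telescoping, $F(e_a)=R^{-4}\,\mathbb E[f(t^+)-f(t^-)]$, where $t^+$ and $t^-$ are obtained from $t$ by setting $y_a=R^4$ and $y_a=0$. In both points, replace $x$ by $0$ and round the other coordinates of $y$ down to multiples of $R^3$. Each value of $f$ changes by at most $mR^2+R^3\le2R^3$. The rounded points are distributed as the terminals in $\tau_j^a$. Therefore
$$F(e_a)\le\frac{\langle\tau_j^a,u\rangle}{V_j}+\frac4R.$$
The last three inequalities and duality prove (B.1).

Arc lengths between new vertices satisfy the triangle inequality. We may therefore take this flow to go directly from the positive part of $\mu-\tau_j^a$ to its negative part. Its total mass is at most $2V_j/U_{j-1}$. The same bound holds for the total flow on the arcs to the children. It also holds for the arcs to the parent, or for $\|\tau_T^0\|_1$ at the top level. Since $U_{j-1}\ge2^{j-1}$, these three bounds sum to at most $\Phi_j$. At level zero, the corresponding quantity is at most $2$.

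Under $\Pi_0$, the sum of all these flows is a flow for $\chi^\omega$. Its cost is at most
$$V\Big(\sum_l\frac2{100l^2}+\sum_j\frac3{100j^2}\Big)<\frac V{10}.$$

**Proof of (ii).** On the new vertices of a block of level $j\ge1$ with word $\mathbf a$, let $u$ be a constant plus $U_{j-1}g_{\mathbf a}$. On a cell with symbol $a$, let it be a constant plus $z_a$. In both cases, terminal $z$ has value equal to the constant plus $U_jz_a$.

Take the constant to be $0$ for top blocks, and $u(t)$ for a child with address $(i,t)$. Then $u$ agrees at the two ends of every arc between a child and its parent. It is feasible on the other arcs by the definition of their lengths.

Each cell contributes $1$ to $\langle\chi^\omega,u\rangle$. Under $\Pi_1$, the values of $u$ at the top terminals do not depend on $z_0$, so $\langle\tau,u\rangle=0$. Hence $\langle\chi^\omega,u\rangle=V$.

On a block of level $j$, including its descendants, $u$ exceeds the block's constant by an amount in $[0,\Theta_j]$, where
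$$\Theta_j=1+\sum_{l=1}^j3R_l^4U_{l-1}.$$
This number also bounds the arc lengths. Finally, $\log\Theta_j=O(j\log(j+1))=o(\log\sigma_j)$.

**Proof of (iii).** Observe a Poisson process of intensity $2nP^\omega$. Given $\omega$, its restrictions to the sets $E$ are independent, and the remainder carries no information. Two Poisson processes with intensities $\lambda,\lambda'$ have Hellinger affinity $\exp(-\frac12\int(\sqrt{d\lambda}-\sqrt{d\lambda'})^2)$.

Let $\epsilon_l$ be the largest $L^1$ distance between the laws of the observations in a block of level $l^5$, given two different symbols of that block. By (4.1), $\epsilon_0\le2\sqrt{2\kappa}$.

A block of level $l^5$ with symbol $a$ contains at most $V_{l^5}$ blocks of level $(l-1)^5$. Each has the symbol $\xi+\pi_a(i)$ for a fixed $i$, and their observations are independent given $\xi$. Write the conditional law in sub-block $s$ as $\bar\mu_s+\Delta_s$, where $\bar\mu_s$ is the average over all symbols. Then $\|\Delta_s\|_1\le\epsilon_{l-1}$. Also $\mathbb E_\xi\Delta_s=0$, because $\xi+\pi_a(i)$ is uniform.

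Expand $\mathbb E_\xi\bigotimes_s(\bar\mu_s+\Delta_s)$. The constant term does not depend on $a$, and the linear terms vanish. With $x=V_{l^5}\epsilon_{l-1}$, the remaining terms have total norm at most $e^x-1-x$, which is at most $x^2$ for $x\le1$. Hence
$$\epsilon_l\le2V_{l^5}^2\,\epsilon_{l-1}^2,$$
and this bound is trivial for $x>1$. Since $\log V_{l^5}=O(l^{10})$, iteration gives
$$2^{-\ell}\log\epsilon_\ell\le\log\epsilon_0+\sum_{l\ge1}2^{-l}\log(2V_{l^5}^2)\le-1$$
for a sufficiently small constant $\kappa$. Thus $\epsilon_\ell\le n^{-2}$.

There are at most $n^{3/2}$ independent top blocks, so the two Poisson mixtures have total variation distance $o(1)$. With probability $1-o(1)$, the process has at least $n$ points, and $n$ of them chosen in random order form a sample from $P^\omega$. So the two mixtures of $n$-sample laws have total variation distance at most $1/2$ for large $n$.

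Every test between these mixtures errs with probability at least $1/4$ under one of them. Thresholding an estimator in the middle of the gap gives such a test, and an error of the test implies an estimation error of at least $\Delta/2$. ∎

### B.2 Proof of Proposition 4.2

Let $\eta_j$ be the largest power of two not exceeding $\sigma_j2^{-j^{0.9}}$. This sequence is nondecreasing because $b_j\ge2$. Let $M_j$ count the new vertices of a block of level $j$ together with the arcs between them. For this proof, put $s_{-1}=0$ and $b_0=2$.

Let $L_j$ be the least multiple of $2\eta_{j+1}$ that is at least $s_{j-1}+2(M_j+1)\eta_{j+1}$, and put $s_j=b_jL_j$. Then $s_j\ge\sigma_j$, and for $j\ge1$,
$$\frac{s_j}{\sigma_j}-\frac{s_{j-1}}{\sigma_{j-1}}\le2(M_j+2)\,b_jb_{j+1}\,2^{-j^{0.9}}.$$
The right side is summable by Definition 4.1, so $s_j\le C\sigma_j$.

We draw a block of level $j$ in $[0,s_j]^d$. For $j\ge1$, its children occupy the cubes $L_jz+[0,s_{j-1}]^d$, with $z\in\{0,\dots,b_j-1\}^d$. Give the new vertices, and the arcs between them, distinct *offsets* $o_v,o_e$ among the numbers $L_j-2i\eta_{j+1}$, $1\le i\le M_j$.

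**Grids.** The grid of a new vertex $v$ consists of the points of $[0,s_j]^d$ with at least $d-1$ coordinates congruent to $o_v$ modulo $L_j$. It is a connected union of lattice segments and avoids the children's cubes. Distinct grids are disjoint because $2(d-1)>d$.

**Arcs between new vertices.** For $e=(v,v')$, draw a path from $(o_e,o_v,\dots,o_v)$ to $(o_e,o_{v'},\dots,o_{v'})$, changing one coordinate at a time. It lies in its own hyperplane $x_1=o_e$. Since $d\ge3$, it meets the grids only at its ends. Let $z_e$ be the midpoint of its first segment. Add the part before $z_e$ to the grid of $v$, and the part after it to the grid of $v'$.

**Arcs to children.** Use coordinates relative to the child's cube. Suppose the child's vertex has offset $o'$. Its grid meets the top face at the two points $(\xi,o',\dots,o',s_{j-1})$ with $\xi\in\{o',o'+L_{j-1}\}$. Use one of them as $z_e$ for each of its at most two arcs to the parent.

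Let $v$ be the parent's endpoint of the arc. From $z_e$, raise the last coordinate to $o_v$, and then raise coordinates $2,\dots,d-1$ to $o_v$ in turn. Add this path to the grid of $v$. It meets the parent's grids only at its end. Paths from the same child have different first coordinates, all less than $s_{j-1}$. Paths from different children lie in different open cubes of side $L_j$. Thus all the paths are disjoint.

**Verification.** Each $\Gamma_v$ of level $j$ is a connected union of edges of $\eta_j\mathbb Z^d$ in a cube of side $s_j=e^{o(j)}\eta_j$. This proves (a).

For an arc between new vertices, (b) holds because $z_e$ is a lattice point in the interior of a straight segment, at distance at least $\eta_j$ from the children's cubes and from the boundary of the block. For an arc to a child, note that the child's grid lines also belong to the lattice $\eta_j\mathbb Z^d$. Only the vertical one passes through $z_e$. Everything else in the child is at least $2\eta_j$ below its top face. This proves (b).

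For (c), consider the smallest common block, of level $k$. There are three cases.

- The vertices lie in different children. Their cubes are at least $\eta_k$ apart.
- Both vertices are new. Lattice edges at distance less than $\eta_k$ share an endpoint, which must be a contact point.
- The vertex $v$ is new and $v'$ lies in a child. Then $x$ lies directly above a contact point $z_e$ of that child. Both $|x-z_e|$ and $|y-z_e|$ are at most $|x-y|$, so (b) applies.

Finally, place the top blocks with their lower corners at $s_T(2z+\mathbf 1)$, for $z\in\{0,\dots,G-1\}^d$, and take $S=(2G+1)s_T$. They are at least $s_T\ge\eta_T$ from one another and from the boundary. ∎
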